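\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Linearly Many Fourier Samples Suffice for Order-Optimal Super-Resolution of a Cluster in Multi-dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
The computational resolution limit is the separation that $n$ point sources need in order to be counted, or located, from noisy Fourier data with cutoff frequency $\Omega$. In dimension $k\geq 2$, the known estimates use the whole frequency band or a superlinear number of samples, and their constants grow with $n$. We consider sources and reconstructions confined to a ball of radius $\frac{(n-1)\pi}{2\Omega}$, and show that one fixed set of $(2+\varepsilon)(k+1)n+O(1)$ frequencies serves all such sources. When the signal-to-noise ratio $SNR$ exceeds $C^{2n-1}$, this set gives the optimal orders $\Omega^{-1}SNR^{-\frac{1}{2n-2}}$ for number detection and $\Omega^{-1}SNR^{-\frac{1}{2n-1}}$ for support recovery. All constants depend only on $k$ and $\varepsilon$, so in this noise range the independence of $n$ conjectured by Liu and Zhang holds already for linearly many samples. With fewer than $(k+1)n$ frequencies, support recovery fails for some sources even without noise. We also show that $O_{k,\varepsilon}(n)$ frequencies perform as well as the whole band does at a noise level $(1+\varepsilon)^{2n-2}$ times larger. For a single source measure and random real-valued measurements, the optimal orders are reached with high probability from $(1+\varepsilon)(k+2)n+O(1)$ real numbers, where $(k+2)n$ is the number of real unknowns. The main tool is a Tur\'an-type inequality on a finite set of linear size. The sampling sets are obtained by a random construction, and no efficient reconstruction algorithm is claimed.

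\section{Introduction}

The classical criteria of Abbe and Rayleigh describe the resolution of an imaging system by its cutoff frequency alone. Once the data are processed numerically, the noise level and the number of sources matter as well \cite{donoho, chenmoitra}. Liu and Zhang \cite{lz1d} made this precise through the computational resolution limit. For $n$ sources on a line, with cutoff frequency $\Omega$, noise level $\sigma$ and amplitudes of modulus at least $m_{\min}$, they found that the separation needed is of order
\begin{equation}\label{equ:orders}
\frac1\Omega\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}\ \text{ for number detection},\qquad
\frac1\Omega\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-1}}\ \text{ for support recovery}.
\end{equation}
On the line, the constants do not depend on $n$, and $O(n)$ equally spaced samples are enough.

Both features are lost in the multi-dimensional theory. In \cite{lz}, the exponents in (\ref{equ:orders}) were extended to $\R^k$ by projecting onto subspaces. The constants obtained there grow like a power of $n$, and it was conjectured that the optimal ones are independent of $n$. Already in the plane, the accompanying algorithms read about $n^3$ samples. Liu and Ammari \cite{liuammari} reduced the constant to $O(n)$ in the plane. Recently Huang, Li and Liu \cite[Theorem 3.3]{hll} obtained a constant $O(n)$ for number detection in every dimension, from a grid of $(8n+1)^k$ samples in a cube, and raised again the question of removing the factor $n$. They also proposed much smaller random sampling sets, with guarantees that are conditional on the conditioning of the resulting Vandermonde matrices. Estimates for multivariate Fourier matrices with clustered nodes, such as \cite{kunisnagel, li, diabbatenkov}, likewise work with a full grid or a full band.

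Far fewer samples are known to suffice when super-resolution from noisy data is not required. Cuyt and Lee \cite{cuytlee} recover $n$ sources from $(k+1)n$ exact samples, with more samples added when projected sources collide. Fixed sets with $n$ times a power of $\log n$ elements determine all $n$-sparse measures from exact data \cite{sauer, dkp}, and general principles give identifiability of analytic families from a number of generic samples proportional to the number of parameters \cite{sontag}. Random frequencies give stable recovery when the cutoff exceeds the inverse separation \cite{huangkakade}. To our knowledge, it has remained open whether a number of samples proportional to the number of unknowns can deliver the resolution (\ref{equ:orders}) for $k\geq2$. The question is basic for array processing, where every sample requires a sensor.

In this paper we answer it affirmatively for the cluster model of \cite{lz}. The sources and the reconstructions lie in a ball of radius $\frac{(n-1)\pi}{2\Omega}$, and no separation or amplitude bound is imposed on the reconstructions. We prove that a fixed set of $(2+\varepsilon)(k+1)n+O(1)$ frequencies attains (\ref{equ:orders}), with constants independent of $n$, as soon as $m_{\min}/\sigma\geq C^{2n-1}$. This is the noise range in which the bounds fall below the Rayleigh length. The count is optimal up to a factor of about two. A larger multiple of $n$ reproduces the constants of the whole band up to a factor $1+\varepsilon$. For a single source measure and random real-valued measurements, we reach the number of unknowns up to a factor $1+\varepsilon$.

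These results come from one inequality, which bounds an exponential sum with $N$ terms on the whole band by its values at $O(N)$ fixed points. Discrete forms of the Tur\'an--Nazarov inequality \cite{nazarov} were studied by Friedland and Yomdin \cite{friedlandyomdin} in terms of covering numbers of the sampling set. Universal discretization theorems \cite{daitemlyakov} give much smaller losses, but they concern well-conditioned finite dictionaries and their sample counts carry logarithmic factors. Our dimension count follows the hitting set argument of Heintz and Schnorr \cite{heintzschnorr}, of which a robust version was given by Forbes and Shpilka \cite{forbesshpilka}. We use jittered samples, a device familiar from discrepancy theory \cite{beckchen}. The new ingredient is the observation that, in sufficiently many cells of the jittered grid, a polynomial can be exponentially small only at points extremely close to its complex zeros. This removes the logarithm from the number of samples and, at the same time, every power of $n$ from the resolution.

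\subsection{Organization of the paper}
Section 2 states the main results. Section 3 constructs the sampling sets and gives the proofs. The technical lemmas are proved in Section 4.

\section{Main results on computational resolution limits for finite sampling sets}

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin of $\R^k$, and $\|f\|_E=\sup_E|f|$. The Fourier transform of a measure $\gamma$ is $\F\gamma(\omega)=\int e^{iy\cdot\omega}d\gamma(y)$. The sources are modelled by
\[
\mu=\sum_{j=1}^na_j\delta_{y_j},\qquad a_j\in\C,\quad y_j\in\R^k,\qquad d_{\min}=\min_{j\neq q}|y_j-y_q|>0 .
\]
The data are available only on a sampling set $S\subset B_\Omega$.

\begin{assum}\label{assum:model}\ \\
1: $n\geq2$, $|a_j|\geq m_{\min}>0$, and all $y_j$ lie in the field of view $U_n=B_{\frac{(n-1)\pi}{2\Omega}}$;\\
2: $Y(\omega)=\F\mu(\omega)+W(\omega)$ for $\omega\in S$, where $\|W\|_S<\sigma$.
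\end{assum}

We define the signal-to-noise ratio and the super-resolution factor by
\[
SNR=\frac{m_{\min}}{\sigma},\qquad SRF=\max\Big\{1,\frac{\pi}{\Omega d_{\min}}\Big\}.
\]

\subsection{Computational Resolution Limits for number detection and support recovery}

The following definitions adapt those of \cite{lz} to a general sampling set.

\begin{defi}
A discrete measure $\hat\mu$ is $\sigma$-admissible for $Y$ if it is supported in $U_n$ and $\|\F\hat\mu-Y\|_S<\sigma$.
\end{defi}

\begin{defi}
Fix $k$, $n$, $\Omega$ and $m_{\min}$. The limit $\D_{num}(S,\sigma)$ is the infimum of the numbers $d\geq0$ such that, whenever Assumption \ref{assum:model} holds with $d_{\min}\geq d$, every $\sigma$-admissible measure has at least $n$ supports. The limit $\D_{supp}(S,\sigma)$ is defined in the same way, with the requirement that every $\sigma$-admissible measure with at most $n$ supports has exactly one support in each of the balls $\{y:|y-y_j|<d_{\min}/2\}$.
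\end{defi}

\begin{remark}
In \cite{lz}, admissible measures are confined to $U_n$ for support recovery but not for number detection. Some confinement is needed for generic finite sets. If the frequencies in $S$ are rationally independent, then by Kronecker's theorem two sufficiently remote sources can fit any data to any accuracy.
\end{remark}

Our first result shows that linearly many samples give the orders (\ref{equ:orders}).

\begin{thm}\label{thm:main}
Let $k\geq1$ and $0<\varepsilon<1$. There is $C=C(k,\varepsilon)$ such that for every $n\geq2$ and $\Omega>0$ one can find a set $S\subset B_\Omega$ with
\[
\#S\leq(2+\varepsilon)(k+1)n+C
\]
for which the following holds, for all $\sigma$, $\mu$ and $Y$ satisfying Assumption \ref{assum:model}.
\begin{itemize}
\item[(a)] If $SNR\geq(C\cdot SRF)^{2n-2}$, then no $\sigma$-admissible measure has fewer than $n$ supports.
\item[(b)] If $SNR\geq(C\cdot SRF)^{2n-1}$, then the supports $\hat y_1,\dots,\hat y_n$ of any $\sigma$-admissible measure with $n$ supports can be ordered so that $|\hat y_j-y_j|<d_{\min}/2$ and
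\[
|\hat y_j-y_j|\leq\frac{C^{2n-1}}{\Omega}\,SRF^{2n-2}\,\frac{\sigma}{m_{\min}},\qquad 1\leq j\leq n .
\]
\end{itemize}
\end{thm}

The two propositions in \cite[Section 2]{lz} give lower bounds for $\sigma<m_{\min}$ by examples that lie in $U_n$, so these bounds hold for every sampling set. Combining them with Theorem \ref{thm:main}, we obtain for $SNR\geq C^{2n-1}$
\begin{align*}
\frac{0.81e^{-\frac32}}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}&\leq\D_{num}(S,\sigma)\leq\frac{\pi C}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}},\\
\frac{0.49e^{-\frac32}}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-1}}&\leq\D_{supp}(S,\sigma)\leq\frac{\pi C}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-1}}.
\end{align*}
In the plane of $\log SRF$ and $\log SNR$, each worst-case phase transition therefore lies between two parallel lines whose horizontal distance is bounded independently of $n$.

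\begin{remark}
For $S=B_\Omega$ the proof of (a) and (b) does not use the field of view. It thus confirms the conjecture of \cite[Remarks 2.1 and 2.2]{lz} on the separation constants in the range $SNR\geq C^{2n-1}$. That case is a short consequence of Tur\'an's lemma and a matrix pencil argument. The main difficulty is the passage to $O(n)$ samples.
\end{remark}

With a larger multiple of $n$, almost nothing is lost relative to the whole band.

\begin{thm}\label{thm:lossless}
Let $k\geq1$ and $0<\varepsilon<1$. There is $C=C(k,\varepsilon)$ such that for every $n\geq 2$ and $\Omega>0$ one can find $S\subset B_\Omega$ with $\#S\leq Cn$ and
\begin{equation}\label{equ:pairs}
\|\F\mu-\F\hat\mu\|_{B_\Omega}\leq(1+\varepsilon)^{2n-2}\,\|\F\mu-\F\hat\mu\|_S
\end{equation}
for all measures $\mu,\hat\mu$ with at most $n$ supports in $U_n$. Consequently, for $\D=\D_{num}$ and for $\D=\D_{supp}$,
\[
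\D(B_\Omega,\sigma)\leq\D(S,\sigma)\leq\D\big(B_\Omega,(1+\varepsilon)^{2n-2}\sigma\big)\qquad\text{for all }\sigma>0 .
\]
\end{thm}

Thus an upper bound of the form (\ref{equ:orders}) that holds for the whole band with constant $c$ for $\sigma\leq\sigma_0$ holds for $S$ with constant $(1+\varepsilon)c$ for $\sigma\leq(1+\varepsilon)^{2-2n}\sigma_0$. Moreover, (\ref{equ:pairs}) applies to each pair of measures and does not involve $SRF$. If a particular source geometry has a smaller noise exponent on the whole band, it keeps that exponent on $S$.

\subsection{The number of samples}

The count in Theorem \ref{thm:main} cannot be lowered by more than a factor of about two.

\begin{prop}\label{prop:count}
Let $n\geq2$ and let $S\subset B_\Omega$ be any finite set. If $\#S\leq(k+1)(n-1)$, then $\inf_{\sigma>0}\D_{num}(S,\sigma)>0$. If $\#S<(k+1)n$, then $\inf_{\sigma>0}\D_{supp}(S,\sigma)>0$. In both cases the failure occurs for noiseless data.
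\end{prop}

Theorem \ref{thm:main} requires one set to serve all sources simultaneously. If we only ask that each given source measure be resolved with high probability, and if we count real numbers, then we can determine the leading term exactly. For $(\omega,s)\in B_\Omega\times[-1,1]$, we call
\[
\re\F\mu(\omega)+s\,\im\F\mu(\omega)
\]
a \emph{real sample} of $\mu$. For a finite set of pairs $(\omega,s)$, Assumption \ref{assum:model} and admissibility are understood with these numbers in place of $\F\mu(\omega)$.

\begin{thm}\label{thm:real}
Let $k\geq1$ and $0<\varepsilon<1$. There is $C=C(k,\varepsilon)$ such that for every $n\geq2$ and $\Omega>0$ there is a random set of at most
\[
(1+\varepsilon)(k+2)n+C
\]
pairs $(\omega,s)$ with the following property. For each fixed $\mu$ as in Assumption \ref{assum:model}, with probability at least $1-e^{-n}$, the exact real samples determine $\mu$ among the measures with at most $n$ supports in $U_n$, and conclusions (a) and (b) of Theorem \ref{thm:main} hold for every $\sigma$ and every noise.

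Conversely, for any set of fewer than $(k+2)n$ pairs, almost every $n$-sparse measure in $U_n$ has the same real samples as some other $n$-sparse measure in $U_n$.
\end{thm}

\subsection{A discrete Tur\'an inequality}

The upper bounds rest on the following inequality, in which the nodes may be arbitrarily close and the coefficients arbitrarily large. We write $\|\gamma\|_{TV}$ for the sum of the moduli of the amplitudes of $\gamma$.

\begin{thm}\label{thm:turan}
Let $k\geq1$ and $0<\varepsilon<1$. There is $C=C(k,\varepsilon)$ such that for every $N\geq1$ and $\Omega>0$ there are sets $S_1,S_2\subset B_\Omega$ with
\[
\#S_1\leq(1+\varepsilon)(k+1)N+C,\qquad \#S_2\leq CN
\]
and the following property. Let $R\leq N^2/\Omega$, let $\gamma\neq0$ be a measure with at most $N$ supports in $B_R$, and put
\begin{equation}\label{equ:defL}
L=1+\Omega R+\min\Big\{N,\ \log\frac{\|\gamma\|_{TV}}{\|\F\gamma\|_{B_\Omega}}\Big\}.
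\end{equation}
Then
\[
\|\F\gamma\|_{B_\Omega}\leq e^{CL}\|\F\gamma\|_{S_1}\qquad\text{and}\qquad\|\F\gamma\|_{B_\Omega}\leq e^{\varepsilon L}\|\F\gamma\|_{S_2}.
\]
\end{thm}

The second term of the minimum gives a bound in which $N$ does not appear:
\[
\log\frac{\|\gamma\|_{TV}}{\|\F\gamma\|_{S_2}}\leq(1+\varepsilon)\log\frac{\|\gamma\|_{TV}}{\|\F\gamma\|_{B_\Omega}}+\varepsilon(1+\Omega R).
\]
In dimension three and higher, a loss that is exponential in $N$ cannot be avoided in the worst case.

\begin{prop}\label{prop:caps}
Let $k\geq3$ and $\kappa>0$. There is $c>0$ such that, for all sufficiently large $N$, every $S\subset B_\Omega$ with $\#S\leq\kappa N$ and every $R>0$, some measure $\gamma\neq0$ with at most $N$ supports in $B_R$ satisfies $\|\F\gamma\|_{B_\Omega}\geq e^{cN}\|\F\gamma\|_S$.
\end{prop}

\subsection{Remark on grids and projection based sampling}

The two standard designs cannot reach a linear count for $k\geq2$. As the proof of Proposition \ref{prop:count} shows, number detection fails whenever a nonzero measure with at most $2n-1$ supports in $U_n$ has a Fourier transform that vanishes on $S$.

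If the first coordinate takes only the values $x_1,\dots,x_q$ on $S$, then $\prod_j(e^{i\tau\omega_1}-e^{i\tau x_j})$ vanishes on $S$ and has at most $q+1$ terms. Taking $\tau$ small, we see that a tensor grid needs at least $(2n-1)^k$ points. If $S$ lies on $q$ lines through the origin, choose a short vector $v_j\neq 0$ orthogonal to the $j$-th line. Then $\prod_j\sin(v_j\cdot\omega)$ vanishes on $S$ and has at most $2^q$ terms; this is the classical ghost of tomography. A scheme that solves a full one-dimensional problem on each of several fixed lines therefore needs at least of the order of $n\log n$ samples.

Our results concern the information contained in the data. They apply to any method that returns a sparsest admissible measure, but they do not show that such a measure can be computed efficiently. Explicit sampling sets, and the exact leading constant between Theorem \ref{thm:main} and Proposition \ref{prop:count}, also remain open.

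\section{Proof of main results}

By scaling we assume $\Omega=1$ throughout, and we write $B=B_1$. We use two classical inequalities.

\medskip
\emph{Tur\'an's lemma} (see \cite{nazarov}). There is an absolute constant $C_0\geq1$ such that every sum $g(x)=\sum_{j=1}^Nc_je^{it_jx}$ with real $t_j$ satisfies $\|g\|_{[-s,s]}\leq(C_0s)^{N-1}\|g\|_{[-1,1]}$ for $s\geq1$. Applying it on each line through the origin, we get for every measure $\gamma$ on $\R^k$ with at most $N$ supports
\begin{equation}\label{equ:turan}
\|\F\gamma\|_{B_s}\leq(C_0s)^{N-1}\|\F\gamma\|_B,\qquad s\geq1 .
\end{equation}

\emph{The Brudnyi--Ganzburg inequality} \cite{bg}. Let $K\subset\R^\ell$ be a convex body and let $E\subset K$ have volume $|E|=(1-\alpha)|K|$, where $0\leq\alpha<1$. A real polynomial $P$ of degree at most $D$ satisfies $\|P\|_K\leq T_D\big(\frac{1+\alpha^{1/\ell}}{1-\alpha^{1/\ell}}\big)\|P\|_E$, where $T_D$ is the Chebyshev polynomial. The same holds for complex $P$, by considering $\re(e^{i\phi}P)$. Since $T_D(x)\leq(x+\sqrt{x^2-1})^D$ for $x\geq1$, this gives
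\begin{equation}\label{equ:bg}
\|P\|_K\leq e^{\Lambda(\alpha)D}\|P\|_E,\qquad\Lambda(\alpha):=\log\frac{1+\alpha^{1/(2\ell)}}{1-\alpha^{1/(2\ell)}} .
\end{equation}
The function $\Lambda$ is continuous and strictly increasing on $[0,1)$, and $\Lambda(0)=0$.

\subsection{Construction of the sampling set}

\begin{algorithm}[H]
\caption{\textbf{Jittered sampling of a convex body}}\label{algo:jitter}
\textbf{Input:} A convex body $K\subset[-1,1]^\ell$, an integer $p$, and a ratio $\kappa>1$\\
1: Put $h=\big(|K|/(\kappa p)\big)^{1/\ell}$. Call a cube $x+[0,h]^\ell$ with $x\in h\mathbb Z^\ell$ a \emph{cell} if it is contained in $K$\;
2: Choose one point uniformly at random in each cell, independently\;
\textbf{Return} the set $S$ of chosen points, which has at most $\kappa p$ elements
\end{algorithm}

\medskip
The next proposition is the core of the paper. It applies to any algebraic family of polynomials with $p$ parameters.

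\begin{prop}\label{prop:core}
Let $K\subset[-1,1]^\ell$ be a convex body, $\kappa>1$ and $\lambda>\Lambda(1/\kappa)$. There is $p_0=p_0(K,\kappa,\lambda)$ such that the following holds for $p\geq p_0$. For $1\leq D\leq p^3$, let $\Phi_D(\theta,z)$ be a polynomial on $\C^p\times\C^\ell$ of degree at most $D$ in $z$ and of total degree at most $3D$. Then, with probability at least $1-e^{-p}$, the output $S$ of Algorithm \ref{algo:jitter} satisfies
\begin{equation}\label{equ:core}
\|\Phi_D(\theta,\cdot)\|_K\leq e^{\lambda D}\,\|\Phi_D(\theta,\cdot)\|_S\qquad\text{for all }\theta\in\C^p\text{ and }1\leq D\leq p^3 .
\end{equation}
\end{prop}

\begin{proof}
Fix $\alpha\in(1/\kappa,1)$ with $\Lambda(\alpha)<\lambda$, and put
\[
J=\Big\lceil\frac{(1+\alpha\kappa)p}{2}\Big\rceil,\qquad t=e^{-(\log p)^2}.
\]
The symbols $O(\cdot)$ and $o(1)$ refer to $p\to\infty$ and depend only on $K$, $\kappa$ and $\lambda$. We say that a point $\omega$ is \emph{close to a zero} of $P$ if $P(z)=0$ for some $z\in\C^\ell$ with $|z-\omega|_\infty\leq th$.

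\emph{Step 1.} We claim that for large $p$ and every outcome $S$, if a polynomial $P$ of degree at most $D$ satisfies $\|P\|_K>e^{\lambda D}\|P\|_S$, then the samples of at least $J$ cells are close to a zero of $P$.

The set
\[
G=\big\{x\in K:\ |P(x)|\geq e^{-\Lambda(\alpha)D}\|P\|_K\big\}
\]
has volume at least $\alpha|K|$. Otherwise (\ref{equ:bg}) with $E=K\setminus G$ would give $\|P\|_K<\|P\|_K$. Let
\[
P^*(x)=\max\{|P(x+\zeta)|:\ \zeta\in\C^\ell,\ |\zeta|_\infty\leq3h\}.
\]
By Lemma \ref{lem:osc} and Markov's inequality, the points $x\in K$ with $P^*(x)>e^{h^{1/4}D}|P(x)|$ form a set of volume $O(h^{1/4})$. The part of $K$ not covered by cells has volume $o(1)$. Removing both sets from $G$ leaves a set $G'$ of volume at least $(\alpha-o(1))|K|$. Each cell has volume $|K|/(\kappa p)$, so $G'$ meets at least $(\alpha\kappa-o(1))p\geq J$ cells.

Take such a cell, its sample $\omega$, and a point $x$ of $G'$ in it. If $\omega$ is not close to a zero of $P$, then Lemma \ref{lem:minmod} gives
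\[
|P(\omega)|\geq\exp\Big(-\Lambda(\alpha)D-5h^{1/4}D\log\frac4t\Big)\|P\|_K .
\]
Since $h=O(p^{-1/\ell})$, we have $h^{1/4}\log(4/t)=o(1)$. For large $p$ the right side is thus at least $e^{-\lambda D}\|P\|_K$, contrary to the assumption on $P$. This proves the claim.

\emph{Step 2.} Fix $D\leq p^3$ and $J$ distinct cells, with samples $\omega_1,\dots,\omega_J$. We bound the probability that all of them are close to a zero of one nonzero polynomial $\Phi_D(\theta,\cdot)$. Consider
\[
Z=\big\{(\theta,z_1,\dots,z_J)\in\C^p\times\C^{\ell J}:\ \Phi_D(\theta,z_1)=\dots=\Phi_D(\theta,z_J)=0\big\}.
\]
By B\'ezout's inequality \cite{heintz}, the degrees of the irreducible components of $Z$ add up to at most $(3D)^J$. Keep only the components that contain a point with $\Phi_D(\theta,\cdot)\not\equiv0$. In such a component these points form a dense Zariski open subset, and the fibre of this subset over any $\theta$ has dimension at most $(\ell-1)J$. Hence the component has dimension at most $p+(\ell-1)J$.

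Let $V\subset\C^{\ell J}$ be the Zariski closure of the projection of these components. A linear projection increases neither the dimension nor the degree \cite{heintz}. On the event in question, $(\omega_1,\dots,\omega_J)$ is within $th$ of $V$ in the maximum norm. After a translation and a dilation by $1/h$, this point is uniformly distributed in $[0,1]^{\ell J}$. By Lemma \ref{lem:tube}, the probability is at most
\[
(3D)^J(56\,\ell J)^{\ell J}\,t^{J-p}.
\]

\emph{Step 3.} There are at most $p^3$ values of $D$ and at most $2^{\kappa p}$ choices of cells. By Steps 1 and 2, the probability that (\ref{equ:core}) fails is at most
\[
p^3\,2^{\kappa p}(3p^3)^J(56\,\ell J)^{\ell J}\,t^{J-p}\leq\exp\Big(O(p\log p)-\frac{\alpha\kappa-1}{2}\,p(\log p)^2\Big).
\]
Since $\alpha\kappa>1$, this is at most $e^{-p}$ for large $p$.
\end{proof}

\subsection{Proof of the discrete Tur\'an inequality}

\textbf{Proof of Theorem \ref{thm:turan}:}\\
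Write $\gamma=\sum_{j=1}^Nc_j\delta_{x_j}$, allowing zero coefficients, and let $f=\F\gamma$. The Taylor polynomial of $f$ of degree $D$ at the origin is
\[
f_D(z)=\sum_{j=1}^Nc_j\sum_{l=0}^D\frac{(ix_j\cdot z)^l}{l!}.
\]
It is a polynomial $\Phi_D(\theta,z)$ in $z$ and in the $(k+1)N$ parameters $\theta=(c_j,x_j)_j$, of total degree at most $2D+1\leq3D$.

Let $\kappa>1$, $\lambda>\Lambda(1/\kappa)$ and $0<\eta\leq\frac14$, and let $A=A(\lambda,\eta)$ be the constant of Lemma \ref{lem:taylor}. Apply Proposition \ref{prop:core} with $K=B$ and with $p$ the least integer that is at least $\max\{(k+1)N,p_0,3A\}$, adding unused parameters if necessary. We obtain a set $S$ that satisfies (\ref{equ:core}) and has at most $\kappa(k+1)N+C(k,\kappa,\lambda,\eta)$ elements.

Lemma \ref{lem:taylor} provides $D\leq AL$ with $\|f-f_D\|_B\leq\eta e^{-\lambda D}\|f\|_B$. Since $L\leq3N^2$, we have $D\leq p^3$. Therefore
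\[
\|f\|_B\leq e^{\lambda D}\|f_D\|_S+\|f-f_D\|_B\leq e^{\lambda D}\|f\|_S+2\eta\|f\|_B,
\]
and so
\[
\|f\|_B\leq(1-2\eta)^{-1}e^{\lambda AL}\|f\|_S .
\]
For $S_1$, take $\kappa=1+\varepsilon$, $\lambda=\Lambda(1/\kappa)+1$ and $\eta=\frac14$. For $S_2$, take $\eta=\varepsilon/8$, so that $(1-2\eta)^{-1}\leq e^{\varepsilon/2}$. Then take $0<\lambda\leq1$ with $\lambda A(1,\eta)\leq\varepsilon/2$, and finally $\kappa$ so large that $\Lambda(1/\kappa)<\lambda$. Since $L\geq1$, both inequalities follow.\qed

\subsection{Proofs of results for number detection and support recovery}

If $\mu\neq\hat\mu$ have at most $n$ supports each in $U_n$, then $\gamma=\mu-\hat\mu$ satisfies the hypotheses of Theorem \ref{thm:turan} with $N=2n$ and $R=(n-1)\pi/2$. In this case $L\leq5n$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}:}\\
Let $S$ be the set $S_1$ of Theorem \ref{thm:turan} for $N=2n$ and $\varepsilon/2$. Let $\hat\mu$ be $\sigma$-admissible with at most $n$ supports, and put $\gamma=\mu-\hat\mu$. Then $\|\F\gamma\|_S<2\sigma$, and hence
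\begin{equation}\label{equ:band}
\|\F\gamma\|_B\leq C_1^n\sigma,\qquad C_1=C_1(k,\varepsilon).
\end{equation}
Put $d=\pi/SRF$, so that $d\leq d_{\min}$. Let $\rho\geq2$ be the constant of Lemma \ref{lem:resolved}, and note that $3\rho/d\geq1$. Set $q=2n-2$ if $\hat\mu$ has fewer than $n$ supports, and $q=2n-1$ otherwise. Then $\gamma$ has at most $q+1$ supports, and $q\geq n$. By (\ref{equ:turan}) and (\ref{equ:band}),
\[
\tau:=\|\F\gamma\|_{B_{3\rho/d}}\leq\Big(\frac{3C_0\rho}{\pi}SRF\Big)^{q}C_1^n\sigma\leq(C_2\cdot SRF)^q\sigma,\qquad C_2=C_2(k,\varepsilon).
\]
Choose $C$ so large that $(C/C_2)^n\geq100\rho n^3$ for all $n\geq2$. If $SNR\geq(C\cdot SRF)^q$, then $\tau\leq m_{\min}/(100\rho n^3)$, and Lemma \ref{lem:resolved} applies.

For $q=2n-2$ the lemma says that $\hat\mu$ has $n$ supports, a contradiction. This proves (a). For $q=2n-1$ it gives, after reordering, $|\hat y_j-y_j|<d/2\leq d_{\min}/2$ and
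\[
|\hat y_j-y_j|\leq32n^{3/2}\frac{d\,\tau}{m_{\min}}\leq32\pi n^{3/2}C_2^{2n-1}SRF^{2n-2}\frac{\sigma}{m_{\min}}\leq C^{2n-1}SRF^{2n-2}\frac{\sigma}{m_{\min}}.
\]
This proves (b).\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lossless}:}\\
Let $S$ be the set $S_2$ of Theorem \ref{thm:turan} for $N=2n$, with $\frac15\log(1+\varepsilon)$ in place of $\varepsilon$. Since $L\leq5n$ and $n\leq2n-2$, inequality (\ref{equ:pairs}) follows.

For any sampling set $E$, a measure $\hat\mu$ in $U_n$ is $\sigma$-admissible for some measurement of $\mu$ if and only if $\|\F\mu-\F\hat\mu\|_E<2\sigma$. One direction is the triangle inequality, and for the other one takes $Y=\frac12(\F\mu+\F\hat\mu)$. So a pair that causes failure on $B_\Omega$ at level $\sigma$ does so on $S$. By (\ref{equ:pairs}), a pair that causes failure on $S$ at level $\sigma$ does so on $B_\Omega$ at level $(1+\varepsilon)^{2n-2}\sigma$.\qed

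\medskip\noindent
\textbf{Proof of Theorem \ref{thm:real}:}\\
Take $\ell=k+1$, $K=B\times[-1,1]$, $\kappa=1+\varepsilon$, $\lambda=\Lambda(1/\kappa)+1$, $\eta=e^{-\lambda}/6$ and $A=A(\lambda,\eta)$. Let $p$ be the least integer that is at least $\max\{(k+2)n,p_0,6A\}$, and let $S$ be the output of Algorithm \ref{algo:jitter}. Its distribution does not depend on $\mu$.

Fix $\mu$. A measure $\hat\mu$ with at most $n$ supports is described by a vector $\theta\in\R^{(k+2)n}$, which lists its supports and the real and imaginary parts of its amplitudes. Let $f=\F\mu-\F\hat\mu$, with Taylor polynomials $f_D$. For a function $g$ on $B$, write $\tilde g(\omega,s)=\re g(\omega)+s\im g(\omega)$. Then
\[
\|g\|_B\leq\|\tilde g\|_K\leq\sqrt2\,\|g\|_B .
\]
For $D\geq1$, the function $\tilde f_D$ is a real polynomial in $(\theta,\omega,s)$, of degree at most $D+1$ in $(\omega,s)$ and of total degree at most $2D+2$. We extend it to complex arguments and call it $\Phi_{D+1}$, and we put $\Phi_1=0$. By Proposition \ref{prop:core}, (\ref{equ:core}) holds with probability at least $1-e^{-n}$.

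Assume this event, and let $\hat\mu\neq\mu$ be supported in $U_n$. Take $D\leq5An$ from Lemma \ref{lem:taylor}. Then $D+1\leq p^3$, and
\[
\|f\|_B\leq e^{\lambda(D+1)}\|\tilde f\|_S+\big(e^{\lambda(D+1)}+1\big)\sqrt2\,\|f-f_D\|_B\leq e^{\lambda(D+1)}\|\tilde f\|_S+\tfrac12\|f\|_B .
\]
In particular $\tilde f$ does not vanish on all of $S$, so $\mu$ is determined by its exact real samples. For $\sigma$-admissible $\hat\mu$ the same inequality gives (\ref{equ:band}), and the rest of the proof of Theorem \ref{thm:main} applies without change.

For the converse, $M<(k+2)n$ real samples define a real analytic map from $\R^{(k+2)n}$ to $\R^M$. Its rank is constant on an open set of full measure. By the constant rank theorem, each point of this set lies on a manifold of positive dimension along which the samples do not change.\qed

\subsection{Proofs of the lower bounds}

\textbf{Proof of Proposition \ref{prop:count}:}\\
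We use Stiefel--Whitney classes \cite{milnor}, as is done for regular embeddings in \cite{cohenhandel}. Fix radii $0<r_1<\dots<r_n<(n-1)\pi/2$. Over $X=(\R P^{k-1})^n$, let $\xi_j$ be the tautological line bundle of the $j$-th factor, and let $\xi=\bigoplus_j(\xi_j\oplus\R)$, a bundle of rank $2n$. At the point $([u_1],\dots,[u_n])$, where the $u_j$ are unit vectors, send the vector $(\alpha_ju_j,\beta_j)_j$ of the fibre to the restriction to $S$ of
\begin{equation}\label{equ:ghost}
\sum_{j=1}^n\big(\alpha_j\sin(r_ju_j\cdot\omega)+\beta_j\cos(r_ju_j\cdot\omega)\big).
\end{equation}
This does not depend on the signs chosen for the $u_j$. It defines a continuous map from $\xi$ to $\R^S$ that is linear on fibres.

Suppose that the map is injective on every fibre. Then $\xi$ has a complement of rank $\#S-2n$ in a trivial bundle. In $H^*(X;\mathbb Z_2)=\mathbb Z_2[x_1,\dots,x_n]/(x_1^k,\dots,x_n^k)$, the total Stiefel--Whitney class of this complement is $\prod_j(1+x_j)^{-1}$. It contains the nonzero term $\prod_jx_j^{k-1}$. Hence $\#S-2n\geq(k-1)n$.

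So if $\#S<(k+1)n$, some sum (\ref{equ:ghost}) with coefficients not all zero vanishes on $S$. The $2n$ points $\pm r_ju_j$ are distinct, so this sum is the Fourier transform of a measure $\gamma\neq0$ with at most $2n$ supports in $U_n$. Using $n-1$ radii and an additional constant term, the same argument gives such a $\gamma$ with at most $2n-1$ supports when $\#S\leq(k+1)(n-1)$.

Suppose that $\gamma$ has $N\leq2n-1$ supports. Write $\gamma=\mu-\hat\mu$, where $\mu$ consists of $\lfloor N/2\rfloor+1\leq n$ of the atoms, so that $\hat\mu$ has fewer atoms than $\mu$. Add the same new atoms in $U_n$ to both measures until $\mu$ has $n$ supports. This pair violates the requirements in the definitions of both limits.

Suppose that $\gamma$ has $2n$ supports. Let $\mu$ consist of $n$ of the atoms, including a closest pair, and put $\hat\mu=\mu-\gamma$. Every support of $\hat\mu$ is then at distance at least $d_{\min}$ from all the $y_j$, which violates the requirement for support recovery.

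In both cases we multiply the measures by a constant so that $|a_j|\geq m_{\min}$. The measure $\hat\mu$ is $\sigma$-admissible for $Y=\F\mu$ for every $\sigma>0$. The corresponding limit is thus at least $d_{\min}>0$.\qed

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:caps}:}\\
Let $0<s<\frac12$. For $\omega\in B$ and a uniformly random unit vector $u$, the probability that $u\cdot\omega>1-s$ is at most $C_ks^{(k-1)/2}\leq C_ks$. So for some $u$ there are only $q\leq C_k\kappa sN$ points of $S$ with $u\cdot\omega>1-s$. Let $x_1,\dots,x_q$ be the corresponding values of $u\cdot\omega$. For $s$ small we have $q\leq N-1$, and we put
\[
P(x)=T_{N-1-q}\Big(\frac{2x+s}{2-s}\Big)\prod_{j=1}^q(x-x_j).
\]
Then $|P(u\cdot\omega)|\leq2^q$ on $S$. On $[1-\frac s2,1]$ the Chebyshev factor is at least $\frac12(1+\sqrt s)^{N-1-q}$. By Chebyshev's bound for monic polynomials, the product has modulus at least $(s/8)^q$ somewhere in this interval. Hence
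\[
2^{-q}\|P\|_{[-1,1]}\geq\tfrac12\,(s/16)^q(1+\sqrt s)^{N-1-q}.
\]
Since $s\log(1/s)=o(\sqrt s)$, we can fix $s=s(k,\kappa)$ so that the right side is at least $e^{2cN}$ for some $c>0$ and all large $N$. Finally, $P\big((e^{i\tau u\cdot\omega}-1)/(i\tau)\big)$ is the Fourier transform of a measure supported in $\{j\tau u:0\leq j<N\}$, and it tends to $P(u\cdot\omega)$ uniformly on $B$ as $\tau\to0$. A small $\tau$ gives the required measure.\qed

\section{Appendix}

We collect here the lemmas used in Section 3. The first says that, on average over real points, a polynomial is not much smaller than its maximum over a small complex neighbourhood.

\begin{lem}\label{lem:osc}
Let $P\not\equiv0$ be a polynomial on $\C^\ell$ of degree at most $D$, let $r>0$, and let $P^*(x)=\max_{|\zeta|_\infty\leq r}|P(x+\zeta)|$, where $\zeta\in\C^\ell$. Then
\[
\int_{[-1,1]^\ell}\log\frac{P^*(x)}{|P(x)|}\,dx\leq\ell\,2^{\ell+1}D\sqrt r .
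\]
\end{lem}

\begin{proof}
For $0\leq j\leq\ell$, let $u_j(z)$ be the maximum of $\log|P(z+\zeta)|$ over the $\zeta$ with $|\zeta|_\infty\leq r$ and $\zeta_{j+1}=\dots=\zeta_\ell=0$. Thus $u_0=\log|P|$ and $u_\ell=\log P^*$.

Fix $j\geq1$ and real values of all coordinates except the $j$-th. For almost every such choice, $P$ does not vanish identically on the resulting complex line. The restriction $v$ of $u_{j-1}$ to this line is then subharmonic on $\C$, is not identically $-\infty$, and satisfies $v(\zeta)\leq D\log^+|\zeta|+O(1)$. By the Riesz--Hadamard representation \cite[Chapter 4]{hayman}, there is a positive measure $\nu$ of mass at most $D$ such that
\[
v(\zeta)=\text{const}+\int_{|w|<1}\log|\zeta-w|\,d\nu(w)+\int_{|w|\geq1}\log|1-\zeta/w|\,d\nu(w).
\]
Since $\log(1+s)\leq\sqrt s$ for $s\geq0$, at every real $x$ with $v(x)>-\infty$ we have
\[
\max_{|\zeta|\leq r}v(x+\zeta)-v(x)\leq\int\Big(\frac{r}{|x-w|}\Big)^{1/2}d\nu(w).
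\]
The left side is $u_j-u_{j-1}$ on the line. As $\int_{-1}^1|x-w|^{-1/2}dx\leq4$ for every $w\in\C$, its integral over $[-1,1]$ is at most $4D\sqrt r$. Integrating over the other $\ell-1$ coordinates and summing over $j$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:minmod}
Let $P$ and $P^*$ be as in Lemma \ref{lem:osc} with $r=3h$. Let $x,\omega\in\R^\ell$ satisfy $|x-\omega|_\infty\leq h$ and $P^*(x)\leq e^b|P(x)|$, and let $0<t<1$. If $P$ has no zero $z\in\C^\ell$ with $|z-\omega|_\infty\leq th$, then
\[
|P(\omega)|\geq|P(x)|\exp\big(-5b\log(4/t)\big).
\]
\end{lem}

\begin{proof}
For $|\zeta|\leq2$, the point $\omega+\zeta(x-\omega)$ is within $3h$ of $x$ in the maximum norm. So
\[
w(\zeta)=\log\frac{P^*(x)}{|P(\omega+\zeta(x-\omega))|}
\]
is nonnegative and superharmonic on this disc, and $w(1)\leq b$. By assumption $w$ is harmonic for $|\zeta|<t$, so Harnack's inequality gives $w\geq w(0)/3$ on the circle $|\zeta|=t/2$. The minimum principle on the annulus $t/2\leq|\zeta|\leq2$ yields
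\[
w(\zeta)\geq\frac{w(0)}3\cdot\frac{\log(2/|\zeta|)}{\log(4/t)} .
\]
Taking $\zeta=1$, we find $w(0)\leq\frac{3b}{\log2}\log(4/t)\leq5b\log(4/t)$. It remains to note that $|P(\omega)|=P^*(x)e^{-w(0)}\geq|P(x)|e^{-w(0)}$.
\end{proof}

The next lemma is a tube estimate of a classical type (compare \cite{wongkew}). We need it for the real points near a complex variety.

\begin{lem}\label{lem:tube}
Let $V\subset\C^m$ be an algebraic set of dimension at most $s$, whose irreducible components have degrees adding up to at most $\Delta$. For $0<t\leq1$, the points $x\in[0,1]^m$ with $|x-z|_\infty\leq t$ for some $z\in V$ form a set of volume at most $\Delta(56m)^mt^{m-s}$.
\end{lem}

\begin{proof}
It suffices to treat an irreducible $V$ of dimension $q\leq s$ and degree $\Delta$. In the set to be estimated, choose a maximal family $x_1,\dots,x_I$ with mutual distances at least $4t$ in the maximum norm. Choose $z_j\in V$ with $|x_j-z_j|_\infty\leq t$. The open Euclidean balls of radius $t$ about the $z_j$ are disjoint. They lie in $Q^m$, where $Q=[-2,3]+i[-2t,2t]$ has area $20t$.

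We use two standard facts \cite{chirka}. By Lelong's inequality, the part of $V$ in each of these balls has $2q$-dimensional volume at least $\pi^qt^{2q}/q!$. By Wirtinger's formula, the volume of $V\cap Q^m$ is the sum of the volumes, counted with multiplicity, of its projections onto the $\binom mq$ coordinate subspaces of dimension $q$. Almost every fibre of such a projection has at most $\Delta$ points. Hence
\[
I\,\frac{\pi^qt^{2q}}{q!}\leq\binom mq\Delta\,(20t)^q,\qquad\text{so that}\qquad I\leq\Delta\,(7m/t)^q .
\]
By maximality, the set is covered by $I$ cubes of side $8t$. Its volume is therefore at most $\Delta(7m)^q8^mt^{m-q}\leq\Delta(56m)^mt^{m-s}$.
\end{proof}

Taylor approximation of an exponential sum is uniform in the nodes, even when they collide and the coefficients blow up.

\begin{lem}\label{lem:taylor}
Let $\lambda>0$ and $0<\eta\leq\frac14$. There is a constant $A(\lambda,\eta)\geq1$, nondecreasing in $\lambda$, with the following property. Let $\gamma\neq0$ have at most $N$ supports in $B_R$, let $f=\F\gamma$, and define $L$ by (\ref{equ:defL}) with $\Omega=1$. Then for some integer $D$ with $1\leq D\leq AL$, the Taylor polynomial $f_D$ of $f$ at the origin satisfies
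\[
\|f-f_D\|_B\leq\eta\,e^{-\lambda D}\|f\|_B .
\]
\end{lem}

\begin{proof}
Put $r=e^{\lambda+1}$. For a unit vector $u\in\R^k$, let $g(\zeta)=f(\zeta u)$, $\zeta\in\C$. Clearly $|g(\zeta)|\leq\|\gamma\|_{TV}\,e^{R|\im\zeta|}$. Hence $g(\zeta)e^{iR\zeta}(\zeta+i)^{1-N}$ is bounded and holomorphic in the closed upper half-plane. By (\ref{equ:turan}), its modulus is at most $C_0^{N-1}\|f\|_B$ on the real line. By the Phragm\'en--Lindel\"of principle, the same bound holds in the half-plane. The lower half-plane is treated symmetrically. For $|\zeta|=r$ we thus have
\[
|g(\zeta)|\leq e^{Rr}\min\big\{(2C_0r)^N\|f\|_B,\ \|\gamma\|_{TV}\big\}\leq e^{A_0L}\|f\|_B,\qquad A_0=\max\{r,\log(2C_0r)\}.
\]
The Taylor polynomial of $g$ of degree $D$ is $f_D(\zeta u)$. Since $r\geq2$, Cauchy's estimates give
\[
\|f-f_D\|_B\leq r^{-D}e^{A_0L}\|f\|_B=e^{A_0L-D}e^{-\lambda D}\|f\|_B .
\]
Take $D=\lceil A_0L+\log(1/\eta)\rceil$ and $A=A_0+\log(1/\eta)+1$.
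\end{proof}

The last lemma treats sources that are well separated relative to the available band. It is a form of the matrix pencil argument (see \cite{huangkakade, chenmoitra} for multi-dimensional versions). Nothing is assumed about $\hat\mu$ except the number of its supports.

\begin{lem}\label{lem:resolved}
There is $\rho=\rho(k)\geq2$ with the following property. Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$ satisfy $|a_j|\geq m_{\min}$ and $d_{\min}\geq d>0$. Let $\hat\mu$ have at most $n$ supports, and suppose that
\[
\tau:=\|\F\mu-\F\hat\mu\|_{B_{3\rho/d}}\leq\frac{m_{\min}}{100\rho n^3}.
\]
Then $\hat\mu$ has exactly $n$ supports, and they can be ordered so that
\[
|\hat y_j-y_j|\leq32n^{3/2}\frac{d\,\tau}{m_{\min}}<\frac d2,\qquad1\leq j\leq n .
\]
\end{lem}

\begin{proof}
By scaling, let $d=1$ and $m_{\min}=1$. Let $\varphi$ be the Fourier transform of a fixed smooth probability density supported in $B_1$. Since $\varphi$ decays rapidly, we can choose $\rho\geq2$ so that $\sum_{q\neq j}|\varphi(\rho(y_q-y_j))|\leq\frac12$ for every $1$-separated set and every $j$. The matrix $(\varphi(\rho(y_q-y_j)))_{j,q}$ then has an inverse with absolute row sums at most $2$. Taking the corresponding combinations of the functions $\varphi(\rho(\cdot-y_q))$, we obtain $g_1,\dots,g_n$ with $g_j(y_q)=\delta_{jq}$. Each $g_j$ is the Fourier transform of a measure $\nu_j$ on $B_\rho$ of total variation at most $2$. In particular, $g_j$ is $2\rho$-Lipschitz.

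Write $\hat\mu=\sum_l\hat a_l\delta_{\hat y_l}$ and $X=(g_j(\hat y_l))_{j,l}$. For $|\omega|\leq\rho$, put $E(\omega)=\operatorname{diag}(e^{i\omega\cdot y_j})$ and
\[
H(\omega)=\Big(\int g_j(x)g_q(x)e^{i\omega\cdot x}d\hat\mu(x)\Big)_{j,q}=X\operatorname{diag}(\hat a_le^{i\omega\cdot\hat y_l})X^T .
\]
With $\mu$ in place of $\hat\mu$, this matrix would be $E(\omega)\operatorname{diag}(a_j)$. Each integrand is the Fourier transform of a measure on $B_{3\rho}$ of total variation at most $4$. Therefore, in the operator norm,
\[
\|H(\omega)-E(\omega)\operatorname{diag}(a_j)\|\leq4n\tau=:\beta,\qquad\beta\leq\frac1{25\rho n^2}.
\]
So $H(0)$ is invertible and $\|H(0)^{-1}\|\leq2$. It follows that $\hat\mu$ has $n$ supports and that $X$ is invertible. Moreover,
\[
M(\omega):=H(\omega)H(0)^{-1}=X\operatorname{diag}(e^{i\omega\cdot\hat y_l})X^{-1}
\]
satisfies
\begin{equation}\label{equ:pencil}
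\|M(\omega)-E(\omega)\|\leq2\,\|H(\omega)-E(\omega)H(0)\|\leq4\beta .
\end{equation}

Let $v$ be the $l$-th column of $X$, normalized to unit length. It is an eigenvector of every $M(\omega)$, with eigenvalue $e^{i\omega\cdot\hat y_l}$. Choose an index $j(l)$ with $|v_{j(l)}|\geq n^{-1/2}$. By (\ref{equ:pencil}),
\[
|e^{i\omega\cdot\hat y_l}-e^{i\omega\cdot y_{j(l)}}|\leq4\beta\sqrt n\qquad\text{for }|\omega|\leq\rho .
\]
Since $\sup_{|\omega|\leq1}|e^{i\omega\cdot x}-1|\geq\frac12\min\{1,|x|\}$ and $8\beta\sqrt n<\frac12$, we obtain
\[
|\hat y_l-y_{j(l)}|\leq8\beta\sqrt n=32n^{3/2}\tau<\tfrac12 .
\]

It remains to show that $l\mapsto j(l)$ is onto. Taking traces in (\ref{equ:pencil}) gives
\[
\Big|\sum_le^{i\omega\cdot\hat y_l}-\sum_qe^{i\omega\cdot y_q}\Big|\leq4n\beta\qquad\text{for }|\omega|\leq\rho .
\]
Integrating against $\nu_j$, we get $|\sum_lg_j(\hat y_l)-1|\leq8n\beta$. If $j$ were different from every $j(l)$, then $g_j(y_{j(l)})=0$ for all $l$, and the Lipschitz bound would give $|\sum_lg_j(\hat y_l)|\leq16\rho n^{3/2}\beta$. This is impossible, because $8n\beta+16\rho n^{3/2}\beta\leq\frac4{25}+\frac{16}{25}<1$.
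\end{proof}

\end{document}
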